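\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{On the error of spherical-radial Fourier features:\\ a short proof by comparison of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Spherical-radial Fourier features approximate the squared exponential kernel by pairing Gauss--Laguerre radii with random directions, which are either independent or grouped in orthonormal frames. Belhadji, Zhu and Marzouk bounded the mean squared error of both constructions through expansions in Laguerre polynomials and spherical harmonics. We give a short proof of their two theorems that needs neither expansion. It rests on one fact: the radial rule never overestimates a moment. The bias is then controlled by the maximum modulus principle, and the variance by conditioning a Gaussian vector on its direction. The resulting bounds are stronger than the original ones. They have explicit constants, they do not involve the dimension, and their variance term does not grow with the number of radial nodes.
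\end{abstract}

\section{Introduction}

A shift-invariant kernel is an average of cosines, and Fourier features \cite{RaRe07} make kernel methods cheaper by keeping finitely many of them. For the squared exponential kernel of bandwidth $\sigma$ on $\mathbb{R}^d$, the average is
\begin{equation}\label{eq:bochner}
\kappa(x,y) := e^{-\frac{\|x-y\|^2}{2\sigma^2}} = \E \cos\big(\langle G, x-y\rangle/\sigma\big),
\end{equation}
where $G$ is a standard Gaussian vector. The length and the direction of $G$ are independent, so they can be discretized separately \cite{GeMo99,MuKaBuOs18}. Belhadji, Zhu and Marzouk \cite{BeZhMa24} use a Gaussian quadrature with $M_R$ nodes for the squared length, together with $M_S$ random directions. The directions are either independent (SR-MC) or the columns of independent random orthogonal matrices (SR-OMC). Write $\hat\kappa$ for the resulting kernel, and set
\[
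c := \frac{\|x-y\|}{\sqrt2\,\sigma}, \qquad A := \frac{4M_R+d}{d-1}.
\]
Their main results, Theorems 2.1 and 2.2 in \cite{BeZhMa24}, state that SR-MC satisfies
\begin{equation}\label{eq:BZM_MC}
\E|\kappa(x,y)-\hat\kappa(x,y)|^2 \le 2\bigg( \frac{L c^2}{\sqrt{\Gamma(d/2)}}\Big(\frac{c^2}{2M_R-1}\Big)^{2M_R-1} + \frac{8}{M_S}A^2c^4e^{4Ac^2}\bigg),
\end{equation}
and that SR-OMC satisfies
\begin{equation}\label{eq:BZM_OMC}
\E|\kappa(x,y)-\hat\kappa(x,y)|^2 \le 2\bigg( \frac{L c^2}{\sqrt{\Gamma(d/2)}}\Big(\frac{c^2}{2M_R-1}\Big)^{2M_R-1} + \frac{2}{M_S}A^4c^8e^{4Ac^2}\bigg),
\end{equation}
with a constant $L$ that does not depend on $M_R$, $M_S$, $x$ or $y$. The original argument estimates the Laguerre and spherical harmonic coefficients of the integrand. It then calls on a weighted error estimate for Gauss--Laguerre rules, a bound on the largest Laguerre zero, and the spectrum of the spherical Radon transform.

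In this work, we prove \eqref{eq:BZM_MC} and \eqref{eq:BZM_OMC} without any of these tools, by comparing the discrete frequencies with the Gaussian vector that they replace. Polynomial division shows that the even moments of the discrete radius are at most those of $\|G\|$. This gives a growth bound for the bias, seen as an entire function of the distance, and the maximum modulus principle turns it into the radial estimate. The same inequality reduces the variance over an orthonormal frame to variances of sums of independent variables. One computation covers both spherical rules. The only facts about quadrature that we take for granted are the positivity and the degree of exactness of Gaussian rules.

\paragraph{Notation}
Throughout, $d\ge2$, $M_R,M_S\ge1$, and the points $x,y\in\mathbb{R}^d$ are fixed. We abbreviate $\kappa(x,y)$ and $\hat\kappa(x,y)$ to $\kappa$ and $\hat\kappa$. We write $x-y=\sigma t v$ with $v\in\mathbb{S}^{d-1}$ and $t=\sqrt2\,c$, so that $\kappa=e^{-t^2/2}$. The vector $U:=G/\|G\|$ is uniform on $\mathbb{S}^{d-1}$ and independent of $\|G\|$, and $\|G\|^2/2$ has the density
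\[
p_\Xi(\xi) := \frac{\xi^{d/2-1}e^{-\xi}}{\Gamma(d/2)}, \qquad \xi>0.
\]
The standard deviation $\sd(X):=\sqrt{\Var X}$ is a seminorm on $L^2$.

\medskip

Section~\ref{sec:main} states three propositions and deduces the error bounds from them. Section~\ref{sec:related} discusses earlier work and the origin of the ingredients. The propositions are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:L}, which the proof does not use, examines the constant $L$.

\section{Main results}\label{sec:main}

We recall the features of \cite{BeZhMa24} in Section~\ref{sec:construction} and bound their error in Section~\ref{sec:error}.

\subsection{The spherical-radial quadrature rules}\label{sec:construction}

The radial rule $\sum_{i=1}^{M_R}a_i\delta_{\xi_i}$ is the $M_R$-point Gaussian quadrature of $p_\Xi$. Its nodes and weights are positive, and it integrates every polynomial of degree less than $2M_R$ exactly \cite[Sections 3.3 and 3.4]{Sze39}. In particular, the weights sum to one. Given directions $\theta_1,\dots,\theta_{M_S}\in\mathbb{S}^{d-1}$, the approximate kernel is
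\begin{equation}\label{eq:kappa_hat}
\hat\kappa := \frac1{M_S}\sum_{j=1}^{M_S}\sum_{i=1}^{M_R} a_i\cos\big(t\sqrt{2\xi_i}\,\langle\theta_j,v\rangle\big).
\end{equation}
In SR-MC, the $\theta_j$ are independent and uniform. In SR-OMC, $d$ divides $M_S$ and the $\theta_j$ are the columns of $M_S/d$ independent Haar orthogonal matrices.

\subsection{On the approximation error}\label{sec:error}

We start from the identity
\begin{equation}\label{eq:bias_variance}
\E|\kappa-\hat\kappa|^2 = \underbrace{|\kappa-\E\hat\kappa|^2}_{\text{radial error}} + \underbrace{\Var\hat\kappa}_{\text{spherical error}}.
\end{equation}
Each $\theta_j$ is uniform on the sphere in both constructions, so the first term depends on the radial rule alone.

\subsubsection{The radial error}

Let $R$ be a random variable, independent of $G$, that equals $\sqrt{2\xi_i}$ with probability $a_i$. It is the discrete substitute for $\|G\|$. Both terms of \eqref{eq:bias_variance} will be controlled through the following classical property.

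\begin{proposition}\label{prop:moments}
For every integer $k\ge0$, we have $\E R^{2k}\le\E\|G\|^{2k}$, with equality when $k<2M_R$.
\end{proposition}

See Appendix~\ref{proof:moments} for the proof. The equalities make the bias vanish to order $4M_R$ at $t=0$, and the inequalities limit its growth for complex $t$. Together they give the next estimate.

\begin{proposition}\label{prop:bias}
If $w:=c^2/(4M_R)\le1$, then
\begin{equation}\label{eq:bias_sharp}
|\kappa-\E\hat\kappa|\le 2\big(we^{1-w}\big)^{2M_R}.
\end{equation}
Moreover, for every $c\ge0$,
\begin{equation}\label{eq:bias_squared}
|\kappa-\E\hat\kappa|^2\le 2\Big(\frac{c^2}{2M_R}\Big)^{2M_R}.
\end{equation}
\end{proposition}

See Appendix~\ref{proof:bias} for the proof.

\subsubsection{The spherical error}

Expand the cosines in \eqref{eq:kappa_hat} in powers of $t^2$. The constant term is never random. For SR-OMC the next term is not random either, because $\sum_j\langle\theta_j,v\rangle^2=1$ over each orthonormal frame. The fluctuations thus start at order $t^{2k_0}$, where
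\[
k_0:=1 \ \text{ for SR-MC}, \qquad k_0:=2 \ \text{ for SR-OMC}.
\]

\begin{proposition}\label{prop:variance}
For both spherical rules and every $c\ge0$,
\begin{equation}\label{eq:variance}
\Var\hat\kappa\le\frac{4}{M_S}\,c^{4k_0}e^{4c^2}.
\end{equation}
\end{proposition}

See Appendix~\ref{proof:variance} for the proof. Adding the two errors gives the main result.

\begin{thm}\label{thm:main}
Let $\hat\kappa$ be the SR-MC kernel ($k_0=1$) or the SR-OMC kernel ($k_0=2$). For all $x,y\in\mathbb{R}^d$,
\begin{equation}\label{eq:main}
\E|\kappa(x,y)-\hat\kappa(x,y)|^2\le 2\Big(\frac{c^2}{2M_R}\Big)^{2M_R}+\frac{4}{M_S}\,c^{4k_0}e^{4c^2}.
\end{equation}
In particular, \eqref{eq:BZM_MC} and \eqref{eq:BZM_OMC} hold with $L=\frac12\sqrt{\Gamma(d/2)}$.
\end{thm}

\begin{proof}
Inserting \eqref{eq:bias_squared} and \eqref{eq:variance} in \eqref{eq:bias_variance} gives \eqref{eq:main}. The last claim follows from $A\ge1$ and
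\[
2\Big(\frac{c^2}{2M_R}\Big)^{2M_R}=\frac{c^2}{M_R}\Big(\frac{c^2}{2M_R}\Big)^{2M_R-1}\le c^2\Big(\frac{c^2}{2M_R-1}\Big)^{2M_R-1}.\qedhere
\]
\end{proof}

The factor $A$ is absent from \eqref{eq:main}. It enters \eqref{eq:BZM_MC} and \eqref{eq:BZM_OMC} when every radius is replaced by the largest one, whereas the moments of $R$ account for the small weight of the large radii.

\paragraph{The constant $L$}
Our value of $L$ depends on $d$, as does the one constructed in \cite{BeZhMa24}. This cannot be avoided: either of \eqref{eq:BZM_MC} and \eqref{eq:BZM_OMC} forces $L\ge\frac12(d+2)^{-4}\sqrt{\Gamma(d/2)}$. In \cite{BeZhMa24}, the constant is introduced in their Proposition 2, through a bound on the \emph{unsquared} bias. That intermediate bound does not hold uniformly in $M_R$, so the two theorems have to be read as asserting that a suitable $L$ exists. Theorem~\ref{thm:main} shows that they are then correct as displayed. Appendix~\ref{app:L} verifies the lower bound on $L$ and the failure of the intermediate bound.

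\section{Related work}\label{sec:related}

We know of no derivation of \eqref{eq:BZM_MC} and \eqref{eq:BZM_OMC} besides the original one. Our contribution is the short route to them. Its individual ingredients have the following precedents.

\paragraph{Spherical-radial rules}
Randomized rules of this type go back to Genz and Monahan \cite{GeMo99} and were applied to kernels by Munkhoeva et al.\ \cite{MuKaBuOs18}. We take from \cite{BeZhMa24} the construction \eqref{eq:kappa_hat}, the idea of separating a radial and a spherical error, and the observation that an orthonormal frame cancels the contribution of degree two. None of the lemmas or propositions of that paper is used.

\paragraph{Moment matching}
Proposition~\ref{prop:moments} is usually read off Markov's remainder formula for Gaussian quadrature. Wu and Yang \cite{WuYa20} use that formula to show that the Gauss--Hermite rule is subgaussian, and the growth estimate in Appendix~\ref{proof:bias} is the radial analogue of their observation. Dao, De Sa and R\'e \cite{DaDeRe17} show by Taylor expansion that a nonnegative rule which is exact up to an even degree $n$ has kernel error at most $3(et^2/n)^{n/2}$. This is too weak for our purpose. With $n=4M_R-2$ and $c^2=M_R-\frac12$ it exceeds $3$, while the radial term in \eqref{eq:BZM_OMC} is exponentially small in $M_R$.

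\paragraph{Complex-analytic estimates}
Polyanskiy and Wu \cite{PoWu20} study the error in approximating the Laplace transform of a Gaussian as an entire function. They obtain lower bounds from Hadamard's three-lines and three-circles theorems, and an upper bound for the Gauss--Hermite rule from its Taylor series. We use the maximum principle in the manner of the Schwarz lemma, after multiplying by a Gaussian factor that makes the growth bound the same in all directions. Such factors are familiar from proofs of Hardy's uncertainty principle \cite{Har33}.

\paragraph{Orthogonal random features}
Orthogonal frequencies were proposed by Yu et al.\ \cite{YuSuChHoKu16}. Lin et al.\ \cite{LiChZhLaCh20} analyze them through negative dependence and Taylor series. For a single radius, Demni and Kadri \cite{DeKa24} express the mean and the variance in terms of Bessel functions. Transferring homogeneous polynomials from the sphere to Gaussian space is a standard device \cite{Fol01}, which has been applied term by term to orthogonal features, for instance in \cite{Cho21}. We use it in the form of a conditional expectation, as in the Rao--Blackwell inequality, so that no covariance between two directions has to be computed.

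\section{Conclusion}

The error bounds for SR-MC and SR-OMC follow from a single moment inequality for the radial rule, used once for the bias and once for the variance. This route also removes the dimension from the bounds and the number of radial nodes from the spherical term. As in \cite{BeZhMa24}, the estimates are pointwise in $(x,y)$, and the spherical term is informative only when $\|x-y\|/\sigma$ is moderate or $M_S$ is large.

\appendix

\section{Proofs}\label{app:proofs}

In the appendices we write $M:=M_R$.

\subsection{Proof of Proposition~\ref{prop:moments}}\label{proof:moments}

Let $P(\xi):=\prod_{i=1}^M(\xi-\xi_i)$. When a polynomial with nonnegative coefficients is divided by $\xi-\xi_i$, the quotient again has nonnegative coefficients, because $\xi^n-\xi_i^n=(\xi-\xi_i)\sum_{l<n}\xi_i^{n-1-l}\xi^l$ and $\xi_i>0$. Dividing $\xi^k$ successively by the $2M$ linear factors of $P^2$ therefore gives
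\[
\xi^k=P(\xi)^2h(\xi)+r(\xi), \qquad \deg r<2M,
\]
where $h\ge0$ on $\mathbb{R}_+$, and $h=0$ if $k<2M$. The rule is exact for $r$, and $P$ vanishes at the nodes. Hence
\begin{equation}\label{eq:defect}
\frac{\E\|G\|^{2k}-\E R^{2k}}{2^k}=\int_0^\infty\xi^kp_\Xi\,\mathrm{d}\xi-\sum_{i=1}^Ma_i\xi_i^k=\int_0^\infty P^2h\,p_\Xi\,\mathrm{d}\xi.
\end{equation}
The last integral is nonnegative, and it is zero if $k<2M$. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}\label{proof:bias}

Let $Z:=RU_1$, a bounded random variable. Each $\langle\theta_j,v\rangle$ has the law of $U_1$, so $\E\hat\kappa=\E\cos(tZ)$. Since $G_1=\|G\|U_1$, multiplying Proposition~\ref{prop:moments} by $\E U_1^{2k}$ gives
\begin{equation}\label{eq:Z_moments}
\E Z^{2k}\le\E G_1^{2k}, \qquad\text{with equality when }k<2M.
\end{equation}
The bias $\kappa-\E\hat\kappa$ is the value at $z=t$ of the entire function
\begin{equation}\label{eq:F}
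F(z):=e^{-z^2/2}-\E\cos(zZ)=\sum_{k\ge2M}\frac{(-1)^kz^{2k}}{(2k)!}\big(\E G_1^{2k}-\E Z^{2k}\big).
\end{equation}
Let $\alpha$ and $\beta$ be the real and imaginary parts of $z$. Then $|e^{-z^2/2}|\le e^{\beta^2/2}$, and applying \eqref{eq:Z_moments} to the series of $\cosh$ yields
\[
|\E\cos(zZ)|\le\E\cosh(\beta Z)\le\E\cosh(\beta G_1)=e^{\beta^2/2}.
\]
Therefore
\[
\big|e^{z^2/4}F(z)\big|\le e^{(\alpha^2-\beta^2)/4}\cdot2e^{\beta^2/2}=2e^{|z|^2/4}.
\]
By \eqref{eq:F}, the function $e^{z^2/4}F(z)/z^{4M}$ is entire. Its modulus is at most $2e^{2M}/(8M)^{2M}$ on the circle $|z|^2=8M$, and hence inside it, by the maximum modulus principle. Since $t^2=8Mw$, for $w\le1$ we may take $z=t$. This gives $e^{2Mw}|F(t)|\le2(ew)^{2M}$, which is \eqref{eq:bias_sharp}.

The inequality $ue^{1-u}\le1$ at $u=2w$ shows that $(we^{1-w})^2\le ew/2$. Thus $F(t)^2\le4(ew/2)^{2M}$ when $w\le1$. The same bound holds when $w>1$, because $|F(t)|\le2$. Finally,
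\[
4\Big(\frac{ew}{2}\Big)^{2M}=4\Big(\frac e4\Big)^{2M}\Big(\frac{c^2}{2M}\Big)^{2M},
\]
and $4(e/4)^{2M}\le e^2/4<2$. This proves \eqref{eq:bias_squared}. \qed

\subsection{Proof of Proposition~\ref{prop:variance}}\label{proof:variance}

The directions come in independent blocks of size $b$, where $b=1$ for SR-MC and $b=d$ for SR-OMC. If $B$ is a Haar orthogonal matrix, then $B^\top v$ is uniform on $\mathbb{S}^{d-1}$. So in both cases the numbers $\langle\theta_j,v\rangle$ of one block have the joint law of $(U_1,\dots,U_b)$, and $M_S\hat\kappa$ is a sum of $M_S/b$ independent copies of
\[
Y:=\sum_{j=1}^b\sum_{i=1}^Ma_i\cos\big(t\sqrt{2\xi_i}\,U_j\big)=\sum_{k\ge0}\frac{(-1)^kt^{2k}}{(2k)!}\,\big(\E R^{2k}\big)\,T_k, \qquad T_k:=\sum_{j=1}^bU_j^{2k}.
\]
The series converges uniformly, and $T_k$ is constant for $k<k_0$.

Since $G=\|G\|U$ with $\|G\|$ independent of $U$, we have
\[
\big(\E\|G\|^{2k}\big)\,T_k=\E\Big[\sum_{j=1}^bG_j^{2k}\,\Big|\,U\Big].
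\]
Taking a conditional expectation does not increase the variance, and the $G_j$ are independent. With Proposition~\ref{prop:moments}, this gives
\[
\big(\E R^{2k}\big)\sd(T_k)\le\sd\Big(\sum_{j=1}^bG_j^{2k}\Big)\le\sqrt{b\,\E G_1^{4k}}\le\sqrt b\,\frac{(2k)!}{k!},
\]
where the last step uses
\[
\E G_1^{4k}=\prod_{l=1}^k(4l-3)(4l-1)\le\prod_{l=1}^k(4l-2)^2=\Big(\frac{(2k)!}{k!}\Big)^2.
\]
By the triangle inequality for $\sd$,
\[
\sd(Y)\le\sqrt b\sum_{k\ge k_0}\frac{t^{2k}}{k!}\le\sqrt b\,\frac{t^{2k_0}}{k_0!}\,e^{t^2}=2\sqrt b\,c^{2k_0}e^{2c^2},
\]
because $t^2=2c^2$ and $2^{k_0}/k_0!=2$ for $k_0\in\{1,2\}$. As $\Var\hat\kappa=\Var(Y)/(bM_S)$, we obtain \eqref{eq:variance}. \qed

\section{Additional remarks on the constant \texorpdfstring{$L$}{L}}\label{app:L}

By \eqref{eq:Z_moments} and \eqref{eq:F},
\begin{equation}\label{eq:bias_series}
\kappa-\E\hat\kappa=\sum_{k\ge2M}\varepsilon_k\frac{(-c^2)^k}{k!}, \qquad \varepsilon_k:=1-\frac{\E R^{2k}}{\E\|G\|^{2k}}\in[0,1].
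\end{equation}
Write $(s)_n:=s(s+1)\cdots(s+n-1)$, so that $\E\|G\|^{2k}=2^k(d/2)_k$. The polynomial $P$ is the monic Laguerre polynomial of degree $M$ for the weight $p_\Xi$, and $\int_0^\infty P^2p_\Xi\,\mathrm{d}\xi=M!\,(d/2)_M$ \cite[Section 5.1]{Sze39}. For $k=2M$ we have $h=1$ in \eqref{eq:defect}, so
\begin{equation}\label{eq:leading}
\varepsilon_{2M}=\frac{M!}{(M+d/2)_M}\ge\binom{2M+d}{M}^{-1}\ge2^{-2M-d}.
\end{equation}

\subsection{Dependence on the dimension}

Take $M=1$ and $c^2=2/(d+2)\le1$. Then $\varepsilon_2=2/(d+2)$. Since $\sum_{k\ge3}1/k!<1/4$, the series \eqref{eq:bias_series} gives
\[
\kappa-\E\hat\kappa\ge\frac{c^4}{d+2}-\frac{c^6}{4}=\frac{c^4}{2(d+2)}.
\]
Letting $M_S\to\infty$ in \eqref{eq:BZM_MC} or \eqref{eq:BZM_OMC} shows that $|\kappa-\E\hat\kappa|^2\le2Lc^4/\sqrt{\Gamma(d/2)}$. Hence $L\ge\frac12(d+2)^{-4}\sqrt{\Gamma(d/2)}$, and the value in Theorem~\ref{thm:main} is optimal up to a factor polynomial in $d$.

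\subsection{The unsquared radial bound}

The last assertion of Proposition 2 in \cite{BeZhMa24} is that
\[
|\kappa-\E\hat\kappa|\le\frac{Lc^2}{\sqrt{\Gamma(d/2)}}\Big(\frac{c^2}{2M-1}\Big)^{2M-1},
\]
with $L$ independent of $M$ and $c$. Divide by $c^{4M}$ and let $c\to0$. By \eqref{eq:bias_series} and \eqref{eq:leading}, this would require
\[
\frac{L}{\sqrt{\Gamma(d/2)}}\ge\frac{(2M-1)^{2M-1}}{2^{2M+d}\,(2M)!}\qquad\text{for every }M\ge1.
\]
By Stirling's formula, the $2M$-th root of the right-hand side tends to $e/2>1$, so no such $L$ exists. The derivation in \cite[Appendix B.2]{BeZhMa24} bounds $1/n!$ by $n^{-n}$, which fails for $n\ge2$. Inequality \eqref{eq:bias_sharp} is a valid replacement. The bounds \eqref{eq:BZM_MC} and \eqref{eq:BZM_OMC} remain true because they compare the same expression with the \emph{square} of the bias.

\end{document}
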